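# When the Objective Lags the Certificate: Lower Bounds and the Sharp Weak-Damping Exponent for Contact Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

A contact Hamiltonian $H$ decays exactly like its conformal factor $R(t)$. Kevrekidis turned this identity into a rate certificate under the comparison hypothesis $f-f^\star\le CH$, and verified it for quadratics with a constant independent of the horizon and the dimension. We show that this uniformity fails for $\mu$-strongly convex, $L$-smooth objectives, for every $\kappa=L/\mu>1$.

Consider any $C^2$ Hamiltonian $F(f-f^\star,\|p\|^2/2,s)$ on a compact region where its first two partial derivatives are positive and its damping is nonnegative. For every $C$ and every positive initial kinetic energy, we construct an objective whose gap stays above a fixed positive level for as long as the trajectory obeys the comparison and remains in the region.

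For weakly damped unit-mass dynamics we find the exact substitute. The gap is controlled by a power of $R(t)$, with critical exponent
$$\theta_\kappa=\frac{2\sqrt\kappa+2}{3\sqrt\kappa+1}.$$
No sufficiently weak nonnegative feedback damping achieves a given larger exponent, even from rest, and suitable vanishing dampings attain $\theta_\kappa$. In particular, the worst-case decay exponent of solutions of the Nesterov ODE with damping $r/t$, $t\ge t_0>0$, is exactly $r\theta_\kappa$. The lower bounds hold on $\ell^2$, and on each finite horizon for smooth objectives of sufficiently large finite dimension.

## 1 Introduction

Momentum methods are commonly studied through the damped flow $\ddot x+\gamma(t)\dot x+\nabla f(x)=0$ [2, 3]. This flow contracts phase-space area by the factor $R(t)=\exp(-\int_0^t\gamma)$, and on underdamped quadratics the objective gap decays at the same rate. Geometric discretizations reproduce the contraction exactly, in the hope that it also governs the optimization error.

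Kevrekidis [1] makes this hope precise. A contact Hamiltonian satisfies $H(t)=R(t)H(0)$, and a contact splitting inherits this decay up to backward-error terms. The decay reaches the objective through the hypothesis
$$f(x(t))-f^\star\le C_{\rm cmp}\,H(t),\qquad 0\le t\le T,\tag{1}$$
where $H$ is normalized to vanish at the optimum [1, Assumption 2]. For quadratic heavy ball started at rest, (1) holds with $C_{\rm cmp}=4\mu/(4\mu-\gamma^2)$ [1, Proposition 4.1]. Other objectives are left open.

We show that *on every class of smooth strongly convex objectives with $\kappa>1$, the objective can fall arbitrarily far behind the certificate, and for weak damping the lag has an explicit sharp exponent.* The mechanism is a reservoir of potential energy. In high dimension an oscillating trajectory need never revisit a point. The objective can therefore slope gently downhill along the entire trajectory and repay part of the friction. Smoothness and strong convexity limit the size of the reservoir, and that limit gives $\theta_\kappa$.

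### 1.1 Related Work

For damping $r/t$ with $r\ge3$, Su, Boyd and Candès [2] obtain the rate $t^{-2r/3}$ on strongly convex objectives, against $t^{-r}$ on quadratics. See [3] for Hilbert spaces. The closest work is that of Aujol, Dossal and Rondepierre [4], who obtain the exponent $2qr/(q+2)$ under quadratic growth and the condition $\langle\nabla f(x),x-x^\star\rangle\ge q(f(x)-f^\star)$. They treat constant damping in [5]. Our upper bound is their type of Lyapunov argument with $q=1+\kappa^{-1/2}$, and we claim no novelty for its method.

The sharpness examples in [4] are the powers $|x|^q$, whose gradients are not Lipschitz when $q<2$. For a fixed objective with Lipschitz Hessian, local analysis instead recovers the quadratic rate, with an objective-dependent constant [6]. We know of no earlier lower bound that matches the exponent inside the smooth strongly convex class. Ours also applies to closed-loop dampings, a type studied in [7], whenever they are locally Lipschitz and weak.

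We prescribe a trajectory first and recover an objective from the interpolation theorem [8, 9]. This strategy underlies the heavy-ball cycles of Goujaud, Taylor and Dieuleveut [10]. Mixtures of planar spirals are used by Pokutta and Stellato for Nesterov's discrete method, as described in [11]. Those results concern discrete iterations, whereas the obstruction here is present before discretization. Building the objective in response to the algorithm is the classical resisting-oracle idea of Nemirovski and Yudin.

### 1.2 Contributions and Structure

Section 2 fixes the setting, Section 3 states the general results, and Section 4 applies them to particular dampings. The constructions are in the appendices. Our contributions are:

- **An obstruction for isotropic contact Hamiltonians.** Under Assumption 1 and with nonzero initial momentum, no finite $C_{\rm cmp}$ certifies convergence on the whole class (Theorem 3.1).
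- **The sharp weak-damping exponent.** Theorem 3.2 and Proposition 3.3 give lower and upper bounds that meet at $\theta_\kappa$.
- **Three instances.** The quadratic heavy-ball comparison fails to extend for every $\gamma<2\sqrt\mu$, even from rest. The Nesterov ODE has worst-case exponent $r\theta_\kappa$. Nonnegative dissipation terms with bounded second derivative certify at best a $t^{-2}$ rate, and they can stall.

## 2 Contact-Hamiltonian Optimization

**Objectives.** Fix $0<\mu<L$. For a real Hilbert space $X$, let $\mathcal F_{\mu,L}(X)$ be the set of $\mu$-strongly convex functions with $L$-Lipschitz gradient, normalized by $x^\star=0$ and $f^\star=0$. Put
$$\kappa=\frac L\mu,\qquad \varrho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \theta_\kappa=\frac2{2+\varrho}\in\Bigl(\frac23,1\Bigr).$$
We write $K=\frac12\|p\|^2$ and $E=K+f(x)$.

**Contact flows.** We call a Hamiltonian *isotropic* if it has the form $H=F(f(x),K,s)$. With the conventions of [1], its flow is
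$$\dot x=F_K\,p,\qquad \dot p=-F_f\nabla f(x)-F_s\,p,\qquad \dot s=2KF_K-F.\tag{2}$$
The damping is $\gamma=F_s$, and $H(t)=H_0R(t)$ with $R(t)=\exp(-\int_0^t\gamma)$.

**Uniform comparison.** On a fixed horizon, (1) holds with some constant whenever $H_0>0$. It conveys a rate when the constant is independent of $T$ and of the objective within its class. That uniformity is our subject.

Our examples live on $\ell^2$. By Lemma A.3, on any finite horizon their trajectories are limits of trajectories for $C^\infty$ objectives in $\mathcal F_{\mu,L}(\mathbb R^n)$. They therefore also exclude dimension-independent constants in the smooth setting of [1].

## 3 Certificate-Obstruction Theory

### 3.1 Assumptions

The two lower bounds use different hypotheses.

**Assumption 1 (Regular isotropic Hamiltonian).** The function $F$ is $C^2$ near a compact set $U\subset\mathbb R^3$, and $F_f>0$, $F_K>0$, $F_s\ge0$ on $U$.

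This covers $H=K+f+D$ for the following dissipation terms of [1]:

- $D=\gamma s$;
- $D=\beta(f)s$ with smooth $\beta\ge0$, where $1+s\beta'>0$;
- $D=\frac\gamma2s^2$, where $s\ge0$;
- $D=\alpha\|p\|^2s$, where $1+2\alpha s>0$.

**Assumption 2 (Unit mass and feedback damping).** The dynamics are
$$\dot x=p,\qquad \dot p=-\nabla f(x)-\gamma p.\tag{3}$$
The damping $\gamma$ and the derivative of an internal state $\sigma\in\mathbb R^d$ are locally Lipschitz functions of
$$t,\quad \sigma,\quad f(x),\quad K,\quad \langle\nabla f(x),p\rangle,\quad \|\nabla f(x)\|^2.$$
The value $\sigma(0)$ is prescribed.

Examples are time-dependent schedules and the Hamiltonians $K+f+D(s)$ with $D\in C^2$, for which $\sigma=s$.

### 3.2 The obstruction theorem

**Theorem 3.1 (No uniform comparison).** *Let Assumption 1 hold. Fix $C<\infty$ and $(f_0,K_0,s_0)\in U$ with $f_0,K_0>0$. There are $\varepsilon>0$, an objective $f\in\mathcal F_{\mu,L}(\ell^2)$, and an initial state with $(f,K,s)=(f_0,K_0,s_0)$ such that, for every $T$, the following holds. If the trajectory of (2) satisfies*
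$$(f(x),K,s)\in U\quad\text{and}\quad f(x)\le CH\qquad\text{on }[0,T],$$
*then $f(x(T))\ge\varepsilon$.*

*Proof.* See Appendix B. The idea is that on a quadratic, angular momentum within an eigenspace is exactly proportional to $R$, whatever $F$ is. The comparison bounds this angular momentum by a multiple of $R$. A small reservoir supplies a torque that raises the ratio in proportion to $\log(1/R)$. Hence $R$ cannot tend to zero. ∎

The transfer theorem [1, Theorem 3.2] is conditional and is not contradicted. However, letting the step size tend to zero in its objective envelope returns (1). Our lower bounds therefore limit its conclusion as well as its hypothesis.

### 3.3 The sharp exponent

**Theorem 3.2 (Lower bound for weak damping).** *Let $\theta_\kappa<\theta<1$. There are $\gamma_0,T_0>0$, with $\gamma_0T_0\le\frac14$ and with $\gamma_0/\sqrt L$ depending only on $(\kappa,\theta)$, that have the following property.*

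*For every law in Assumption 2 and every $f_0>0$, there are $f\in\mathcal F_{\mu,L}(\ell^2)$ and $x_0$ with $f(x_0)=f_0$ such that, whenever the trajectory from $(x_0,0)$ has $|\gamma|<\gamma_0$ on $[0,T]$:*

1. *$\|p\|^2\le\theta E$ on $[T_0,T]$.*
2. *If also $\gamma\ge0$ on $[0,T]$, then $f(x(t))\ge\frac14f_0R(t)^\theta$ on $[T_0,T]$.*

*Proof.* Item 1 is proved in Appendix C. For item 2, use $\dot E=-\gamma\|p\|^2$. Since $\|p\|^2\le2E$, we have $E(T_0)\ge e^{-1/2}f_0$. After $T_0$, item 1 gives $\dot E\ge-\theta\gamma E$ and $f\ge E/2$. ∎

On these trajectories the constant in (1) must grow at least like $R(T)^{-(1-\theta)}$. The next bound shows that the range of $\theta$ is optimal.

**Proposition 3.3 (Matching upper bound).** *Let $f\in\mathcal F_{\mu,L}(X)$, and let $\gamma$ be locally absolutely continuous with $0\le\gamma\le\sqrt\mu$. Every solution of (3) satisfies*
$$E(t)\le5E(0)\,R(t)^{\theta_\kappa}\exp\Bigl(\mu^{-1/2}\int_0^t\bigl(2|\dot\gamma|+\gamma^2\bigr)\Bigr).$$

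*Proof.* For $x\ne0$ put $\lambda=\langle\nabla f(x),x\rangle/\|x\|^2$, so that $\|\nabla f(x)\|\ge\lambda\|x\|$. The interpolation inequality (A.1) for the pair $x,0$ gives
$$f(x)-\frac\lambda2\|x\|^2\le\frac{(L-\lambda)(\lambda-\mu)}{2(L-\mu)}\|x\|^2\le\frac{\varrho\lambda}2\|x\|^2.$$
The last step uses $\lambda^2+\mu L\ge2\lambda\sqrt{\mu L}$. Thus $\langle\nabla f(x),x\rangle\ge qf(x)$ with $q=2/(1+\varrho)$.

Put $c=2/(q+2)\le\frac23$, so that $cq=2(1-c)=\theta_\kappa$. Let $W=E+c\gamma\langle x,p\rangle$. Since $|\langle x,p\rangle|\le E/\sqrt\mu$, we have $E/3\le W\le5E/3$. Moreover,
$$\begin{aligned}\dot W&=-(1-c)\gamma\|p\|^2-c\gamma\langle\nabla f,x\rangle+c(\dot\gamma-\gamma^2)\langle x,p\rangle\\&\le-\theta_\kappa\gamma W+c\bigl(\dot\gamma-(1-\theta_\kappa)\gamma^2\bigr)\langle x,p\rangle.\end{aligned}$$
The last term is at most $(2|\dot\gamma|+\gamma^2)W/\sqrt\mu$. Grönwall's inequality finishes the proof. ∎

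## 4 Worked Instances

### 4.1 Heavy ball beyond quadratics

For $D=\gamma s$ and $p_0=s_0=0$, the certificate is $H(t)=e^{-\gamma t}f(x_0)$. Let $\Theta(\gamma)$ be the supremum of all $\theta$ for which
$$f(x(t))\le Ce^{-\theta\gamma t}f(x_0)$$
holds with a single $C$ for all $t$, $n$, $x_0$ and smooth $f\in\mathcal F_{\mu,L}(\mathbb R^n)$. For quadratics and $\gamma<2\sqrt\mu$, the corresponding exponent is $1$.

**Proposition 4.1 (Constant damping).**

1. *$\Theta(\gamma)<1$ for every $0<\gamma<2\sqrt\mu$.*
2. *$\Theta(\gamma)\to\theta_\kappa$ as $\gamma\downarrow0$.*
3. *$\sup_{0<\gamma<2\sqrt\mu}\Theta(\gamma)\to2/3$ as $\kappa\to\infty$.*

*Proof.* By Lemma A.3, any admissible bound passes to $\mathcal F_{\mu,L}(\ell^2)$. Item 1 is proved in Appendix C. Item 2 follows from Theorem 3.2 and the bound $\Theta(\gamma)\ge\theta_\kappa-\gamma/\sqrt\mu$, which Proposition 3.3 gives for $\gamma\le\sqrt\mu$.

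For item 3, fix $\theta\in(\frac23,1)$ and $\kappa'$ with $\theta_{\kappa'}<\theta$. Theorem 3.2 for the subclass $\mathcal F_{L/\kappa',L}$ gives $\gamma_0=c\sqrt L$ with $c$ independent of $\kappa$. This exceeds $2\sqrt\mu$ for large $\kappa$, so the supremum is then at most $\theta$. By item 2 it is at least $\frac23$. ∎

### 4.2 The Nesterov polynomial regime

**Corollary 4.2 (Exact worst-case exponent).** *Let $r,t_0>0$, and consider $\ddot x+\frac rt\dot x+\nabla f(x)=0$ on $[t_0,\infty)$. For $f\in\mathcal F_{\mu,L}(X)$, every solution satisfies $f(x(t))=O(t^{-r\theta_\kappa})$. For every $\theta>\theta_\kappa$, some $f\in\mathcal F_{\mu,L}(\ell^2)$ has a solution with*
$$\liminf_{t\to\infty}t^{r\theta}f(x(t))>0.$$

*Proof.* Apply Proposition 3.3 from a time at which $r/t\le\sqrt\mu$. Its integral converges. For the lower bound we may assume $\theta<1$. Apply Theorem 3.2 from a time larger than $\max(t_0,r/\gamma_0)$, and continue the solution backward to $t_0$. ∎

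The lifted Hamiltonian of [1] decays like $t^{-r}$, so it overstates the worst-case rate whenever $\kappa>1$. The classical exponent $2r/3$ is the best one that is independent of $\kappa$.

### 4.3 Nonnegative and self-regulating dissipation

If $D\ge0$, then (1) holds automatically with $C_{\rm cmp}=1$. This is the appeal of the self-regulating term $D=\frac M2s^2$, and [1, Section 4.5] asks whether such terms can also be fast.

**Corollary 4.3 (Pointwise certificates).** *Let $H=K+f+D(s)$, where $D\in C^2(\mathbb R)$, $D\ge0$ and $|D''|\le M$. Suppose $H_0>0$.*

1. *On every objective, $H(t)\ge\bigl(H_0^{-1/2}+t\sqrt{M/2}\bigr)^{-2}$.*
2. *Suppose also that $sD'(s)\ge0$, and take $\theta,\gamma_0$ from Theorem 3.2. For all $f_0>0$ and $s_0$, some $f\in\mathcal F_{\mu,L}(\ell^2)$ has a trajectory from rest, with these initial values, such that*
$$H(t)\ge H_0\Bigl(\frac{f_0}{3H_0}\Bigr)^{1/(1-\theta)}$$
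*on every interval $[0,T]$ on which $H<\gamma_0^2/(2M)$.*

*Proof.* For all $u$ we have $0\le D(s)+uD'(s)+Mu^2/2$. This gives Glaeser's inequality $\gamma^2\le2MD\le2MH$. Hence $\frac d{dt}H^{-1/2}\le\sqrt{M/2}$, which is item 1.

In item 2 the same inequality gives $|\gamma|<\gamma_0$. Take the objective of Theorem 3.2. On $[0,T_0]$ we have $|\log R|\le\frac14$ and $E\ge e^{-1/2}f_0$, so the claim holds there. Afterward $\dot s=\|p\|^2-E-D<0$. While $s\ge0$, the damping is nonnegative, and
$$H_0R\ge E\ge E(T_0)\bigl(R/R(T_0)\bigr)^\theta\ge\tfrac13f_0R^\theta,$$
which gives the claim. Once $s<0$, the damping is nonpositive and $H$ is nondecreasing. ∎

## 5 Discussion

The contact identity measures phase-space contraction. Converting it into energy decay at the same rate requires kinetic energy to make up about half of the total on average. Weakly damped quadratics have this property. A smooth strongly convex objective can hold the share near $\theta_\kappa/2$ indefinitely. For weak damping, the appropriate replacement for (1) is therefore a power comparison $f\le CH^\theta$.

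**Limitations.** The lower bounds concern constants that are independent of the dimension and of higher derivatives. Theorem 3.1 needs nonzero initial momentum, although it may be arbitrarily small. It does not cover Hamiltonians that involve derivatives of $f$, such as Contact-Newton. The exponent is determined only for weak damping. Corollary 4.2 allows arbitrary data at $t_0>0$ and does not single out the solution at rest at $t=0$.

**Future directions.** It remains to determine $\Theta(\gamma)$ for fixed $\gamma$ and $\kappa$, and to find the optimal exponent in each fixed dimension.

## Appendix A. Realizing a Curve as a Trajectory

We use the following extension theorem ([9]; see [8] for finite sets). An arbitrary family $(x_i,g_i,f_i)$ in a Hilbert space is interpolated by a convex function with $M$-Lipschitz gradient if and only if, for all $i,j$,
$$f_i\ge f_j+\langle g_j,x_i-x_j\rangle+\frac{\|g_i-g_j\|^2}{2M}.$$
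Apply this to $f-\frac\mu2\|x\|^2$ with $M=L-\mu$, and combine the conditions for $(i,j)$ and $(j,i)$. Writing $\Delta$ for differences, interpolation by a $\mu$-strongly convex, $L$-smooth function is equivalent to
$$\Bigl|\Delta f-\tfrac12\langle g_i+g_j,\Delta x\rangle\Bigr|\le\frac{\langle L\Delta x-\Delta g,\ \Delta g-\mu\Delta x\rangle}{2(L-\mu)}.\tag{A.1}$$

Multiplying $x,s,t$ by $(\mu L)^{1/4}$ preserves the form of (2) and (3) and the values of $f$ and $K$. **Throughout the appendices we therefore assume $\mu L=1$.**

**Lemma A.1 (Reservoir).** *For each $\delta\in(0,\varrho)$ there is $w_0\in(0,\frac12)$ with the following property. Let $A$ be self-adjoint with $\|A-I\|\le3w_0$. Let $x(t),e(t)\in X$ and $\phi(t)\in\mathbb R$ be given on an interval, and adjoin an extra index, the origin, at which all three vanish. For a pair of indices put*
$$Q=\Delta\phi-\tfrac12\langle e(t)+e(t'),\Delta x\rangle.$$
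*Suppose that every pair satisfies*
$$\|\Delta e\|\le w_0\|\Delta x\|,\qquad |Q|\le\tfrac\delta2\|\Delta x\|^2.\tag{A.2}$$
*Then some $f\in\mathcal F_{\mu,L}(X)$ satisfies $f(x)=\frac12\langle x,Ax\rangle+\phi$ and $\nabla f(x)=Ax+e$ along the curve.*

*Proof.* The left side of (A.1) equals $|Q|$. Since $\|\Delta g-\Delta x\|\le4w_0\|\Delta x\|$, the right side is at least
$$\Bigl(\frac{(L-1)(1-\mu)}{2(L-\mu)}-O(w_0)\Bigr)\|\Delta x\|^2=\Bigl(\frac\varrho2-O(w_0)\Bigr)\|\Delta x\|^2.$$
Take $w_0$ small. The origin makes $0$ the minimizer, with value $0$. ∎

Our curves satisfy $\dot\phi=\langle e,\dot x\rangle$ with $e$ locally Lipschitz. For nearby times $t'<t$ we use
$$\|\Delta e\|\le(t-t')\sup\|\dot e\|,\qquad |Q|\le(t-t')^2\sup\|\dot e\|\,\sup\|\dot x\|,\tag{A.3}$$
with suprema over $[t',t]$. For other pairs we use
$$\|\Delta e\|\le\|e(t)\|+\|e(t')\|,\qquad |Q|\le|\phi(t)|+|\phi(t')|+\tfrac12\bigl(\|e(t)\|+\|e(t')\|\bigr)\|\Delta x\|.\tag{A.4}$$

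For $0<w\le w_0$, let $\mathbb E$ denote the uniform average over the band $\omega\in[1-w,1+w]$, and let $L^2_w$ be the associated $L^2$ space. From now on $A$ is multiplication by $\omega^2$. Thus $\|A-I\|\le3w_0$ and $\bar\lambda:=\mathbb E\omega^2=1+w^2/3$. The Hilbert spaces constructed below are all isometric to $\ell^2$.

**Lemma A.2 (Dephasing).** *Let $0\le\beta<2(1-w)$. Let $\xi\in L^2_w$ solve $\ddot\xi+\beta\dot\xi+A\xi=0$ with $\xi(0)=\sqrt2$ and $\dot\xi(0)=0$.*

1. *$\|\xi(t)\|\asymp e^{-\beta t/2}$, and each derivative of $\xi$ is $O(e^{-\beta t/2})$. If $\beta=0$, then $\|\xi\|^2\to1$ and $\|\dot\xi\|^2\to\bar\lambda$.*
2. *The cosine of the angle between $\xi(t)$ and $\xi(t')$ tends to $0$ as $t-t'\to\infty$, uniformly in $t'\ge0$.*
3. *For each $N$ there are $t_1\ge N$ and $c>0$ such that $\|\xi(t)-\xi(t')\|\ge ce^{-\beta t/2}(t-t')$ whenever $t\ge t_1$ and $0\le t-t'\le N$.*

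*Proof.* We have $\xi=\operatorname{Re}(be^{\lambda t})$, where
$$\Omega=\sqrt{\omega^2-\beta^2/4},\qquad \lambda=-\beta/2+i\Omega,\qquad b=\sqrt2\,\bigl(1-i\beta/(2\Omega)\bigr).$$
By the Riemann–Lebesgue lemma, $\mathbb E(he^{i\Omega t})\to0$ uniformly over compact families of continuous functions $h$. Now
$$2e^{\beta(t+t')/2}\langle\xi(t),\xi(t')\rangle=\operatorname{Re}\,\mathbb E\bigl(|b|^2e^{i\Omega(t-t')}+b^2e^{i\Omega(t+t')}\bigr).$$
Also $\xi(t)\ne0$ for every $t$, because it is an entire function of $\Omega$ that is nonzero at $\Omega=0$. These facts give items 1 and 2, the limit of $\|\dot\xi\|^2$ being computed in the same way.

For item 3, put $u=t-t'$. As $t\to\infty$,
$$\frac{e^{\beta t}\|\xi(t)-\xi(t')\|^2}{u^2}\longrightarrow\frac12\,\mathbb E\,\frac{|b|^2|1-e^{-\lambda u}|^2}{u^2}$$
uniformly for $u\in[0,N]$. The limit is continuous and positive. ∎

**Lemma A.3 (Smooth finite-dimensional examples).** *Consider a trajectory of (2) or (3) on $[0,T]$ for $f\in\mathcal F_{\mu,L}(\ell^2)$, with $f(x_0)>0$. There are $C^\infty$ objectives $f_n\in\mathcal F_{\mu,L}(\mathbb R^n)$ and trajectories with the same initial values of $f$, $K$ and $s$ (or $\sigma$), along which these quantities converge uniformly to the original ones.*

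*Proof.* Let $P_n$ project onto increasing $n$-dimensional subspaces that contain $x_0,p_0$ and have dense union. Restrict $f$ to the subspace, mollify at a radius tending to zero, and renormalize the minimizer and the minimum. The curvature bounds are preserved.

Since $P_n\to I$ uniformly on compact sets, the projected trajectory solves the new system with a residual tending to zero. Near that trajectory, the Lipschitz constants of the systems are independent of $n$. Rescale $x_0$ by a factor $1+o(1)$ to restore the initial gap, and apply Grönwall's inequality. ∎

## Appendix B. Certificate Obstruction: Deferred Proof

We prove Theorem 3.1. We may assume $f_0\le CH_0$, since otherwise the claim is vacuous. Take $\delta=\varrho/2$ and $w=w_0$.

Write $m=F_K$, $k=F_f$ and $\gamma=F_s$. Choose a compact neighborhood $U'$ of $U$ and $\Gamma\ge1$ such that $m,k\in[\Gamma^{-1},\Gamma]$ and $|\gamma|\le\Gamma$ on $U'$. We will choose a large $N$ and then a small $\nu>0$. Implicit constants are independent of both, unless they carry the subscript $N$.

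**The auxiliary system.** The unknowns are complex functions $z,y\in L^2_w$ and real numbers $u,R,s$. Inner products are the real ones. Define
$$\hat f=\tfrac12\langle z,Az\rangle+\Gamma^2\nu^2R,\qquad K=\tfrac12\|y\|^2+\tfrac12\nu^2R,\qquad j=\operatorname{Im}(\bar zy),\qquad J=\mathbb Ej.$$
Evaluate $m,k,\gamma,F$ at $(\hat f,K,s)$, and put
$$v=\frac{\nu\sqrt R}{\|z\|},\qquad \tau=\nu^2\,\frac{\gamma R}J\Bigl(\frac{\Gamma^2}m-\frac1{2k}\Bigr).$$
Solve
$$\dot z=my,\quad \dot y=-k(A-i\tau)z-\gamma y,\quad \dot u=mv,\quad \dot R=-\gamma R,\quad \dot s=2Km-F.\tag{B.1}$$
Start from $u=0$, $R=1$, $s=s_0$, and from positive constant functions $z$ and $y/i$ chosen so that $\hat f=f_0$ and $K=K_0$. For small $\nu$, the initial value of $j$ is at least $j_0:=\sqrt{f_0K_0}$.

Let $\zeta(u)\in L^2(\mathbb R)$ be the normalized translates of a Gaussian, scaled so that $\langle\zeta(u),\zeta(u')\rangle=e^{-(u-u')^2/2}$. Then $\|\zeta'\|=1$ and $\langle\zeta,\zeta'\rangle=0$. In the tensor product space, with $A$ acting on the first factor, set
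$$x=z\otimes\zeta(u),\qquad p=y\otimes\zeta(u)+vz\otimes\zeta'(u).$$
We have $\dot x=mp$ and $\|p\|^2=2K$. Also $\dot p=-k(Ax+e)-\gamma p$, where
$$e=-i\tau z\otimes\zeta-\frac1k\Bigl[\bigl(2mvy+(\dot v+\gamma v)z\bigr)\otimes\zeta'+mv^2z\otimes\zeta''\Bigr],\qquad \dot v+\gamma v=v\Bigl(\frac\gamma2-\frac{m\langle z,y\rangle}{\|z\|^2}\Bigr).\tag{B.2}$$
The choice of $\tau$ gives
$$\langle Ax+e,\dot x\rangle=-\frac mk(\dot K+2\gamma K)=m\langle Az,y\rangle-m\tau J-\frac m{2k}\gamma\nu^2R=\frac{d\hat f}{dt}.$$
Hence the reservoir $\phi=\Gamma^2\nu^2R$ satisfies $\dot\phi=\langle e,\dot x\rangle$.

**Bounds while the comparison holds.** Let $T_*$ be the supremum of all $T$ such that the solution exists on $[0,T]$ with $(\hat f,K,s)\in U$ and $\hat f\le CH_0R$. Before $T_*$ we have $\gamma\ge0$, and pointwise in $\omega$,
$$\frac d{dt}\frac jR=\frac{k\tau|z|^2}R.\tag{B.3}$$
Since $\tau\ge0$ whenever $J>0$, it follows that $j\ge j_0R$ and $\tau=O(\nu^2)$. The comparison gives $\|z\|=O(\sqrt R)$.

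We next bound $y$. The function $Y=y/R$ satisfies $\|\dot Y\|=O(R^{-1/2})$, and $R$ varies by a bounded factor on unit intervals. This bounds $y$ for $t\le1$. For $t\ge1$,
$$z(t)-z(t-1)=Y(t)\int_{t-1}^tmR+O\bigl(\sqrt{R(t)}\bigr).$$
The left side is $O(\sqrt{R(t)})$ and the integral is at least $R(t)/\Gamma$. Thus $\|y\|=O(\sqrt R)$. Since $j_0R\le J\le\|z\|\|y\|$, we conclude that
$$\|z\|\asymp\|y\|\asymp\sqrt R,\qquad J\asymp R,\qquad v\asymp\nu.\tag{B.4}$$

Averaging (B.3) now yields
$$\frac d{dt}\frac JR\ge\frac{\nu^2\gamma\|z\|^2}{2J}\ge c\nu^2\gamma.$$
As $J/R$ is bounded, $\log(1/R)=\int\gamma=O(\nu^{-2})$. Consequently there is $\varepsilon=\varepsilon(\nu)>0$ with
$$\hat f\ge\Gamma^2\nu^2R\ge\varepsilon\qquad\text{up to time }T_*.\tag{B.5}$$

**The interpolation interval.** If $T_*=\infty$, put $I=[0,\infty)$. Otherwise (B.4) lets the solution continue past $T_*$, and we let $I$ extend slightly beyond $T_*$. The functions $z,y$ are jointly continuous in $(t,\omega)$. We may therefore arrange on $I$ that:

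- $(\hat f,K,s)\in U'$;
- (B.4) holds with its constants relaxed by a factor of two;
- $j\ge j_0R/2$;
- $R(t)\le2R(t')$ for $t\ge t'$.

On $I$ the derivatives of $\hat f,K,s$ are bounded, and hence so are those of $m,k,\gamma$. By (B.2),
$$\|e\|+\|\dot e\|=O(\nu\sqrt R),\qquad \phi=O(\nu^2R),\qquad \|\dot x\|=O(\sqrt R).\tag{B.6}$$

**Distant pairs.** Assume $\nu N\le1$. If $t-t'\ge N$, then $\Delta u\ge c\nu N$, so
$$\|\Delta x\|^2\ge\bigl(1-e^{-(\Delta u)^2/2}\bigr)\bigl(\|z(t)\|^2+\|z(t')\|^2\bigr)\ge c'\nu^2N^2R(t').$$
The same lower bound holds for the pair formed by $t'$ and the origin. By (A.4) and (B.6),
$$\|\Delta e\|=O(N^{-1})\|\Delta x\|,\qquad |Q|=O(N^{-1})\|\Delta x\|^2.$$
Fix $N$ so large that (A.2) holds for these pairs.

**Nearby pairs.** Let $0<t-t'\le N$, and abbreviate $R=R(t')$. Let $S(\omega)$ be the value at time $t$ of $Z$ in the scalar problem
$$\dot Z=mV,\qquad \dot V=-k\omega^2Z-\gamma V,\qquad (Z,V)(t')=(0,1).$$
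The functions $S/(t-t')$ are entire in $\omega$. By Grönwall's inequality they are locally bounded, uniformly over all admissible coefficients and times. Their values at $\omega=0$ are at least $e^{-\Gamma N}/\Gamma$, so no locally uniform limit of them vanishes on the band. Montel's theorem therefore gives
$$\mathbb E|S|\ge c_N(t-t').$$

Treat $ik\tau z$ in (B.1) as a forcing term. For a real function $P(\omega)$, Duhamel's formula gives
$$\Delta z=P\,z(t')+S\,y(t')+O_N(\nu^2)\sqrt R\,(t-t')\qquad\text{in }L^2_w.$$
Multiply by $\overline{z(t')}$ and take imaginary parts, which removes the first term. Taking $L^1$ norms then gives
$$\|z(t')\|\,\|\Delta z\|\ge\tfrac12j_0R\,\mathbb E|S|-O_N(\nu^2)R\,(t-t').$$
Also $\|\Delta x\|\ge\|\Delta z\|-O(\nu)\sqrt R\,(t-t')$. For small $\nu$ we obtain
$$\|\Delta x\|\ge c_N'\sqrt R\,(t-t').$$
By (A.3) and (B.6), we have $\|\Delta e\|=O_N(\nu)\|\Delta x\|$ and $|Q|=O_N(\nu)\|\Delta x\|^2$. Fix $\nu$ so small that (A.2) holds.

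**Conclusion.** Lemma A.1 supplies $f$ with $f(x)=\hat f$ and $\nabla f(x)=Ax+e$ on $I$. Thus $(x,p,s)$ solves (2) for $f$, and by uniqueness it is the trajectory on $I$. Along it, $H=H_0R$. Every $T$ satisfying the hypotheses of the theorem is therefore at most $T_*$, and (B.5) applies. ∎

## Appendix C. Trajectories from Rest: Deferred Proofs

### Proof of Theorem 3.2, item 1

**Constants.** Fix $\theta_1\in(\theta_\kappa,\theta)$ and put $\delta_1=2(1/\theta_1-1)$, so that $\delta_1<\varrho$. Choose $\delta\in(\delta_1,\varrho)$, and then $w\le w_0$ with $\bar\lambda\delta_1<\delta$. Choose $\epsilon>0$ such that
$$\frac{\bar\lambda\delta_1+\epsilon}{(1-\epsilon)^2}<\delta,\qquad (1+\epsilon)\theta_1<\theta.\tag{C.1}$$

Let $\xi(t)=\sqrt2\cos\omega t$, which is the curve of Lemma A.2 with $\beta=0$. Choose $N$ so that the cosines in item 2 of that lemma have modulus at most $\epsilon/2$ for $t-t'\ge N$. Take $t_1$ from item 3, enlarged so that
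$$\|\xi\|^2\ge1-\epsilon/2,\qquad \|\dot\xi\|^2\le(1+\epsilon/2)\bar\lambda\qquad\text{for }t\ge t_1.$$

Finally, let $\eta>0$ be small, and set $T_0=t_1+1/\eta$ and $\gamma_0=1/(4T_0)\le\eta$. Implicit constants may depend on the earlier choices. They do not depend on $\eta$, $f_0$ or the damping law.

**The auxiliary system.** Define two piecewise linear functions, each constant outside the indicated interval:

- $\chi$ rises from $0$ to $1$ on $[t_1,t_1+1]$;
- $\vartheta$ falls from $1$ to $\theta_1$ on $[t_1,T_0]$.

With unknowns $(x,p,E,\sigma)$, set
$$a=\sqrt{\vartheta E/\bar\lambda},\qquad e=\chi\,(p-a\dot\xi),$$
and solve
$$\dot x=p,\qquad \dot p=-Ax-e-\gamma p,\qquad \dot E=-\gamma\|p\|^2.$$
The initial data are $E(0)=f_0$, $x(0)=a(0)\xi(0)$ and $p(0)=0$. The law determines $\gamma$ and $\dot\sigma$ from the proposed objective value $E-\frac12\|p\|^2$ and the proposed gradient $Ax+e$. This is a closed, locally Lipschitz system on $\{E>0\}$.

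Let $[0,T_*)$ be the maximal interval on which the solution exists and $|\gamma|<\gamma_0$. If it is empty, the claim is vacuous for the quadratic $\frac12\langle x,Ax\rangle$. The reservoir
$$\phi=E-\tfrac12\|p\|^2-\tfrac12\langle x,Ax\rangle$$
satisfies $\phi(0)=0$ and $\dot\phi=\langle e,p\rangle$. In particular, $e$ and $\phi$ vanish up to time $t_1$.

**Tracking.** Put $\tilde x=x/a-\xi$, $\tilde p=p/a-\dot\xi$ and $\rho=\dot a/a$. Then
$$\dot{\tilde x}=\tilde p-\rho(\xi+\tilde x),\qquad \dot{\tilde p}=-A\tilde x-\chi\tilde p-(\gamma+\rho)(\dot\xi+\tilde p).$$
As long as $\|\tilde x\|+\|\tilde p\|\le1$, we have
$$\rho=\tfrac12\bigl(\dot\vartheta/\vartheta-\gamma\|p\|^2/E\bigr)=O(\eta).$$
The system is then an $O(\eta)$ forcing of the linear equation $\ddot Z+\chi\dot Z+AZ=0$. That equation does not increase energy, and after time $t_1+1$ it decays exponentially, uniformly over the band.

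The initial deviations are zero. Duhamel's formula and a continuity argument therefore show that $\tilde x$, $\tilde p$ and their derivatives are $O(\eta)$ on all of $[0,T_*)$. Since $e=\chi a\tilde p$, it follows that
$$\|e\|+\|\dot e\|=O(\eta)a,\qquad \phi=a^2\bigl(\bar\lambda(1/\vartheta-1)+O(\eta)\bigr).\tag{C.2}$$
For $t\ge T_0$ and small $\eta$, (C.1) gives
$$\|p\|^2=a^2\bigl(\|\dot\xi\|^2+O(\eta)\bigr)\le\theta E.$$

**Distant pairs.** By Lemma A.2, $\|x\|\asymp a$ at all times, and $\|x\|^2\ge(1-\epsilon)a^2$ after $t_1$. Before $t_1$ the reservoir vanishes. Thus (C.2) gives, at all times,
$$\|e\|=O(\eta)\|x\|,\qquad |\phi|\le\frac{\bar\lambda\delta_1+\epsilon}{2(1-\epsilon)}\|x\|^2.$$
If $t-t'\ge N$, or if one index is the origin, then
$$\|\Delta x\|^2\ge(1-\epsilon)\bigl(\|x(t)\|^2+\|x(t')\|^2\bigr).$$
For small $\eta$, (A.2) follows from (A.4) and (C.1).

**Nearby pairs.** Let $0<t-t'\le N$. If $t\le t_1$, then $\Delta e=0$ and $Q=0$. Otherwise, $a=(1+O(\eta))a(t)$ on $[t',t]$. Integrating $\dot x=a(\dot\xi+\tilde p)$ gives
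$$\Delta x=a(t)\bigl(\xi(t)-\xi(t')+O(\eta)(t-t')\bigr).$$
Item 3 of Lemma A.2 yields $\|\Delta x\|\ge c\,a(t)(t-t')$ for small $\eta$. Now (A.3) and (C.2) give (A.2).

**Conclusion.** Lemma A.1 supplies an objective that takes the proposed values and gradients. By uniqueness, its trajectory agrees with the auxiliary solution on $[0,T_*)$.

Suppose that this trajectory exists with $|\gamma|<\gamma_0$ on $[0,T]$, and that $T\ge T_*$. Then the auxiliary state has a limit at $T_*$ with $E>0$ and $|\gamma|<\gamma_0$. It can be continued, which contradicts maximality. Hence $T<T_*$, and the bound on $\|p\|^2$ holds on $[T_0,T]$. ∎

### Proof of Proposition 4.1, item 1

Take $\delta=\varrho/2$ and $w\le w_0$ with $\gamma<2(1-w)$. Let $\xi$ be the curve of Lemma A.2 with $\beta=\gamma$. Choose $N$ so that the cosines have modulus at most $\frac12$ for $t-t'\ge N$, and take the corresponding $t_1$.

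Let $\chi$ be smooth and zero on $[0,t_1]$, with $0\le\dot\chi\le1$ and with $\dot\chi=1$ after $t_1+1$. For $0<\eta<\gamma/4$, define
$$x=\exp(\eta\chi)\,\xi,\qquad e=-\ddot x-\gamma\dot x-Ax,\qquad \phi(t)=-\int_t^\infty\langle e,\dot x\rangle.$$
Then $\dot x(0)=0$. By Lemma A.2,
$$\|e\|+\|\dot e\|=O(\eta)\|x\|,\qquad \phi=O(\eta)\|x\|^2,\qquad \|\dot x\|=O(\|x\|).$$
For small $\eta$ we check (A.2) in three cases.

- If $t-t'\ge N$ or one index is the origin, then $\|\Delta x\|^2\ge\frac12(\|x(t)\|^2+\|x(t')\|^2)$, and (A.4) applies.
- If $t'<t\le t_1$, then $\Delta e=0$ and $Q=0$.
- In the remaining case, item 3 of Lemma A.2 gives $\|\Delta x\|\ge c\|x(t)\|(t-t')$, and (A.3) applies.

Lemma A.1 makes $x$ a heavy-ball trajectory from rest for some $f\in\mathcal F_{\mu,L}(\ell^2)$. Along it,
$$f(x(t))\ge\tfrac\mu2\|x(t)\|^2\ge c\,e^{-(\gamma-2\eta)t}.$$
Therefore $\Theta(\gamma)\le1-2\eta/\gamma<1$. ∎
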